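# Leaking secrets rationally

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quantitative information flow; Decision theory; Information design; Password guessing

**Abstract.** In the model of Boreale and Corradi, an analyst observes a system, pays a unit cost for each entry in a list of guesses, and earns a reward if the list contains the secret. An observation never lowers his expected gain, but it can lower his *coverage*, the probability that he finds the secret. We ask which coverages a designer can induce by choosing what to leak, and what she must know to do so. For a given prior and reward, we determine all attainable pairs of coverage and cost, and the least coverage in closed form. We then show that one noisy hash of the secret comes within $1/e+5\varepsilon^{1/3}$ of the least coverage, simultaneously for all rewards, priors and pre-existing leaks with one-guess vulnerability at most $\varepsilon$. The constant $1/e$ is optimal. For an analyst who guesses sequentially the situation is different. If the prior and reward are known, one explicit bit is optimal among all channels, which solves the password strength signaling problem under perfect knowledge. If the prior is unknown, no channel can guarantee a gap to the optimum bounded away from $1$. Minima are stated for analysts who abstain when indifferent.

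## 1. Introduction

Quantitative information flow (QIF) measures what an observable $Y$ reveals about a secret $X$, usually through the benefit that an observer draws from it. When the observer has a fixed number of guesses, as in Smith's model [14], his benefit is exactly the owner's loss. The best system is then one that reveals nothing.

Boreale and Corradi [6] let the observer, called the *analyst*, decide how many guesses to buy. They measure leakage by *advantage*, the increase in his expected net gain. Their Proposition 1 splits advantage into a change in the probability of finding the secret and a change in the cost of searching. The owner of the secret cares mainly about the first term, which can be negative: a hint may persuade the analyst to settle for a cheap search that often fails. Bai, Blocki and Harsha [3] observed this effect for sequential password crackers. They looked for good signals with an evolutionary algorithm, tuned to the password distribution and the reward.

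In the present paper we ask which values the two terms can take, and whether a protective leak has to be tuned at all. The second question matters because a designer rarely knows what a secret is worth to an analyst, or what he has already learned about it. The answer depends on a distinctive feature of [6], namely that the analyst pays for his whole list in advance.

After fixing notation (Section 2), we show that five linear inequalities describe the attainable pairs of coverage and cost. The least coverage is attained by a channel with zero advantage. We also characterize, up to the cost of one guess, how gain can depend on the reward (Section 3). We then withdraw knowledge from the designer (Section 4). If only the reward is unknown, we compute her minimax regret for every prior, up to the largest prior probability. If the prior and the existing leaks are unknown too, a noisy hash has regret close to the optimal constant $1/e$, provided that a single guess is unlikely to succeed. Next we consider sequential analysts (Section 5). We find the exact optimum for a known prior and reward, and prove that without the prior the regret can be arbitrarily close to $1$. Applications follow (Section 6), and a discussion of related work closes the paper (Section 7). The longer proofs are in Appendix A.

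## 2. Setup

The secret $X$ ranges over $\{1,\dots,N\}$, with prior $p_1\ge\dots\ge p_N>0$. We write $T_k\triangleq\sum_{i>k}p_i$ and $t_+\triangleq\max(t,0)$. For a nonnegative vector $\mu$, let $\|\mu\|\triangleq\sum_x\mu_x$. Minima and inequalities involving vectors are entrywise.

Channels have finitely many outputs, and the analyst knows both the channel and the prior. A channel amounts to a decomposition $p=\sum_y\mu^y$ into nonnegative *columns* $\mu^y_x=p(x,y)$. Equivalently, it expresses $p$ as an average of posteriors.

After observing $y$, the analyst chooses a list $w$, pays $|w|$, and earns $\alpha>0$ if $X\in w$. A list is a Bayes action if it contains every $x$ with $p(x|y)>1/\alpha$ and no $x$ with $p(x|y)<1/\alpha$. The maximal expected gains before and after the observation are [6, Lemma 2]

$$G_\alpha(p)=\sum_x(\alpha p_x-1)_+,\qquad G_\alpha(X|Y)=\sum_y p(y)\,G_\alpha(p(\cdot|y)).$$

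Their difference is the advantage. As $G_\alpha$ is convex, a further observation never lowers the expected gain.

A choice of Bayes actions $w_y$ has *coverage* $S\triangleq\Pr(X\in w_Y)$ and *cost* $c\triangleq E|w_Y|$, so that $G_\alpha(X|Y)=\alpha S-c$. Unless stated otherwise, an indifferent analyst takes the optimal action of least coverage. Accordingly, we define

$$S_\alpha(X|Y)\triangleq\Pr\big(p(X|Y)>1/\alpha\big),\qquad S^*_\alpha(p)\triangleq\inf_{p_{Y|X}}S_\alpha(X|Y).$$

Remark 3 discusses the opposite convention. The *regret* of a channel is $S_\alpha(X|Y)-S^*_\alpha(p)$.

**Lemma 1** *(Gain is the integral of coverage).* *For every channel and all $\alpha,t>0$,*

$$S_\alpha(X|Y)\ge \frac{G_\alpha(X|Y)}{\alpha}\ge\frac{G_\alpha(p)}{\alpha},\qquad \int_0^tS_\alpha(X|Y)\,d\alpha=G_t(X|Y)\ge G_t(p).$$

**Proof.** The first claim holds because $c\ge0$. For the second, put $\Theta=1/p(X|Y)$. Then $S_\alpha(X|Y)=\Pr(\Theta<\alpha)$ and $G_t(X|Y)=E(t-\Theta)_+$. □

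Thus a leak that lowers coverage for some reward must raise it for some smaller reward.

## 3. General results on coverage

We first fix $\alpha>1$. Write $G=G_\alpha(p)$ and

$$H\triangleq\min\Big\{\frac{\alpha T_k}{\alpha-k}\ :\ 0\le k\le N,\ k<\alpha\Big\}.\tag{1}$$

The proof of the next result, given in Appendix A, shows that $H$ is the largest probability with which the analyst can be led not to search at all.

**Proposition 1** *(Attainable pairs).* *A pair $(S,c)$ is produced by some channel and some choice of Bayes actions if and only if*

$$\alpha S-c\ge G,\qquad S\le1,\qquad S\le c,\qquad 1-H\le c\le\lfloor\alpha\rfloor .$$

**Corollary 1** *(Least coverage).* *We have*

$$S^*_\alpha(p)=\frac{G+1-H}{\alpha}.$$

*The minimum is attained by a channel with zero advantage, under which only secrets in $w_0\triangleq\{x:p_x>1/\alpha\}$ are ever tried.*

**Proof.** Proposition 1 gives $\alpha S\ge G+c\ge G+1-H$. The channel (A.1) in its proof attains equality and has the stated properties. □

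The secrets in $w_0$ are those found for sure when nothing is leaked. So the optimal leak makes no secret more exposed.

**Remark 1** *(Number of outputs).* An optimal channel needs at least $|w_0|$ outputs. Indeed, it has $c=1-H$, while the list is nonempty with probability at least $1-H$. Hence each list has at most one entry. Every $x\in w_0$ is listed after some output, because its posterior probability averages to $p_x>1/\alpha$.

We now let the reward vary. Call $\sigma:(0,\infty)\to[0,1]$ *admissible* if it is nondecreasing, left-continuous, and satisfies $\int_0^t\sigma\ge G_t(p)$ for all $t>0$. By Lemma 1, the coverage curve of every channel is admissible. The converse holds up to the cost of one guess, however large $N$ is. The proof is in Appendix A.

**Proposition 2** *(Attainable curves).* *For every admissible $\sigma$ there is a channel such that, for all $\alpha>0$,*

$$|S_\alpha(X|Y)-\sigma(\alpha)|\le\frac1\alpha,\qquad 0\le\int_0^\alpha\sigma-G_\alpha(X|Y)\le1 .$$

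## 4. Designers with less knowledge

### 4.1. Unknown reward

Suppose first that the reward is random and independent of $(X,Y)$. The analyst knows its value, and the designer knows only $F(t)\triangleq\Pr(\alpha>t)$. Let $\check F$ be the largest convex function below $F$ on $[0,\infty)$.

**Corollary 2** *(Random reward).* *The infimum over channels of the expected coverage is at least $\sum_xp_x\check F(1/p_x)$, and exceeds this number by at most $E[1/\alpha]$.*

**Proof.** With $\Theta$ as in Lemma 1, the expected coverage is $E F(\Theta)$. Moreover,

$$E[\Theta\mid X=x]=\sum_{y:\,p(x,y)>0}p(y)/p_x\le1/p_x.$$

The function $\check F$ is convex and bounded, hence nonincreasing. Jensen's inequality gives the lower bound.

Conversely, choose finitely supported variables $\Theta_x\ge0$ with mean $1/p_x$ and with $EF(\Theta_x)$ arbitrarily close to $\check F(1/p_x)$. By Jensen's inequality, $\sigma(t)=\sum_xp_x\Pr(\Theta_x<t)$ is admissible. Since $E\sigma(\alpha)=\sum_xp_xEF(\Theta_x)$, Proposition 2 gives the upper bound. □

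If the designer has no distribution for the reward, she may minimize her worst regret. Define

$$R(p)\triangleq\inf_{p_{Y|X}}\ \sup_{\alpha>0}\ \big(S_\alpha(X|Y)-S^*_\alpha(p)\big),\qquad R_0(p)\triangleq\frac1e\max_{1\le k\le N}k\,(p_1\cdots p_k)^{1/k}.$$

**Corollary 3** *(Minimax regret).* *For every prior, $|R(p)-R_0(p)|\le p_1$. Moreover $R_0(p)\le1/e$, with equality exactly for the uniform prior.*

**Proof.** Let $\Lambda(t)=\sum_x(\ln (tp_x))_+=\max_{k\ge0}\sum_{i\le k}\ln(tp_i)$. Maximizing over $t$ for each $k$ gives $\max_t\Lambda(t)/t=R_0(p)$. Integrating term by term gives

$$\int_0^t\frac{G_\alpha(p)}{\alpha}\,d\alpha=G_t(p)-\Lambda(t).\tag{2}$$

For all $\alpha$ we have $S^*_\alpha(p)\le G_\alpha(p)/\alpha+p_1$. Indeed, the left side vanishes if $\alpha\le1/p_1$, and otherwise Corollary 1 applies. So a channel whose regret never exceeds $r$ satisfies, by Lemma 1 and (2),

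$$G_t(p)\le G_t(p)-\Lambda(t)+t(p_1+r)\quad\text{for all }t.$$

Hence $r\ge R_0(p)-p_1$.

Conversely, let $\sigma(\alpha)=\min\{1,G_\alpha(p)/\alpha+R_0(p)\}$, which is continuous and nondecreasing. The inequality $\int_0^t\sigma\ge G_t(p)$ follows from (2) until $\sigma$ reaches $1$. It persists afterwards, because $G_t(p)$ has slope at most $1$. The channel of Proposition 2 therefore has regret at most $R_0(p)+p_1$ when $\alpha\ge1/p_1$. For smaller rewards, $S_\alpha(X|Y)\le S_{1/p_1}(X|Y)\le R_0(p)+p_1$.

The last claim is the inequality of arithmetic and geometric means. □

### 4.2. Unknown prior and unknown system

Now let the analyst already observe some $Y$. The designer knows neither the prior, nor $p_{Y|X}$, nor the value of $Y$, nor the reward. She can only publish a further observable $Z$, computed from $X$.

Identify the secrets with distinct vectors in $\{0,1\}^n$, and fix an integer $m\ge2$. Roll an $m$-sided die until it shows $1$, but at most $m$ times, and let $\xi$ be the number of rolls. Thus

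$$\Pr(\xi\ge j)=(1-1/m)^{j-1},\qquad j=1,\dots,m .$$

Draw $s$ uniformly from $\mathbb Z_m^n$, with $s$, $\xi$ and $(X,Y)$ independent. The *noisy hash* of the secret is

$$Z\triangleq\big(s,\ \langle s,X\rangle+\xi \bmod m\big).$$

Let $V(X|Y)\triangleq E_y\max_xp(x|y)$ be the one-guess vulnerability [14].

**Proposition 3** *(A universal leak).* *For every prior, every system $p_{Y|X}$ and every $\alpha>0$,*

$$S_\alpha(X|Y,Z)\le\frac{G_\alpha(X|Y)}{\alpha}+\frac1e+\frac3m+\sqrt{m\,V(X|Y)}.\tag{3}$$

*In particular, suppose $V(X|Y)\le\varepsilon<1$ and $m=\lceil\varepsilon^{-1/3}\rceil$. Then every finite random variable $Z'$ jointly distributed with $(X,Y)$ satisfies*

$$S_\alpha(X|Y,Z)\le S_\alpha(X|Y,Z')+\frac1e+5\varepsilon^{1/3}.$$

The competitor $Z'$ may be tailored to the prior, the system and the reward, and may even depend on $Y$. The proof is in Appendix A. Its idea is that the hash multiplies the probabilities of the candidates by pairwise independent factors. A few candidates become much more likely. The others are discounted by factors spread between about $1/e$ and $1$, which pushes many of them below the analyst's threshold.

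**Remark 2** *(Optimality).* The constant $1/e$ cannot be lowered. With a uniform prior and no existing leak we have $V(X|Y)=1/N$. By Corollary 3, every channel then has worst regret at least $1/e-1/N$, even if it is designed for this prior. For comparison, leaking nothing has regret tending to $1-1/N$ as $\alpha$ decreases to $N$.

## 5. Sequential analysts

A sequential analyst tries one candidate at a time and stops paying when he succeeds. This is the model of [3]. A *plan* is a sequence of $B\ge0$ distinct candidates $x_1,\dots,x_B$. Its gain on a column $\mu$ is

$$\sum_{i=1}^B\Big(\alpha\mu_{x_i}-\|\mu\|+\sum_{j<i}\mu_{x_j}\Big)=\sum_{i=1}^B(\alpha+B-i)\,\mu_{x_i}-B\|\mu\|.\tag{4}$$

An optimal plan therefore tries the largest entries, in nonincreasing order. Let $\tilde S^*_\alpha(p)$ be the infimum of this analyst's coverage over all channels. In this section, regret is measured against $\tilde S^*_\alpha(p)$, and $\alpha>1$.

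Call a vector $h\ge0$ *safe* if no plan has positive gain on it. Since (4) is linear, sums of safe vectors are safe. The *residual* of a plan on $\mu$ is $\mu$ with the tried entries set to zero.

**Lemma 2.** *The residual of an optimal plan is safe.*

**Proof.** Suppose some plan has positive gain on the residual. Deleting its candidates of zero residual mass does not lower that gain. Appending what remains to the original plan improves the latter, a contradiction. □

### 5.1. Known prior

Define $W_N\triangleq0$ and $W_{k-1}\triangleq(\alpha p_k-T_{k-1}+W_k)_+$. By (4), $W_k$ is the best gain on $p$ restricted to $\{k+1,\dots,N\}$. Put $d_k\triangleq\alpha-(k+1)/2$ and

$$\tilde H\triangleq\min\Big\{1,\ \min_{1\le k\le N,\ d_k>0}\Big(T_k+\frac{kT_k-W_k}{d_k}\Big)\Big\}.\tag{5}$$

Let $\theta\in[0,p_1]$ be the unique solution of $\sum_x\min(p_x,\theta)=\tilde H$. Both numbers can be computed from the sorted prior in $O(N)$ arithmetic operations.

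**Proposition 4** *(One bit is optimal).* *We have $\tilde S^*_\alpha(p)=1-\tilde H$. The minimum is attained by the channel that, on input $x$, outputs "strong" with probability $\min(1,\theta/p_x)$ and "weak" otherwise. Under this channel, a secret that the uninformed analyst would miss is never found.*

**Proof.** We first show that every safe $h\le p$ has $\|h\|\le\tilde H$. Fix $k$ with $d_k>0$. Try $1,\dots,k$ in uniformly random order, and then follow a plan on $\{k+1,\dots,N\}$ attaining $W_k$. The expected gain is $d_k$ if the secret is at most $k$, and no larger otherwise. So the gain on $p-h$ is at most $d_k(1-\|h\|)$, and the gain on $h$ is at most $0$. Their sum is the gain on $p$, whence

$$d_k(1-T_k)-kT_k+W_k\le d_k(1-\|h\|).$$

This proves the claim. Taking $h=0$ also shows that $\tilde H\ge0$.

For any channel, the residuals of the analyst's plans add up to a safe vector $h\le p$, by Lemma 2. His coverage is $1-\|h\|\ge1-\tilde H$.

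Next we show that $h=\min(p,t)$ is safe whenever $0\le t\le p_1$ and $\|h\|\le\tilde H$. Let $k\ge1$ be the number of entries $p_x\ge t$, so that $\|h\|=kt+T_k$. It suffices to consider plans in the order $1,2,\dots$. Step $i\le k$ contributes $\alpha t-\|h\|+(i-1)t$, which is nondecreasing in $i$. Among the lengths $0,\dots,k$, the best is therefore $0$ or $k$. The best plan of length at least $k$ gains

$$d_k\,kt-kT_k+W_k .$$

If $d_k>0$, this is nonpositive by (5), because $kt\le\tilde H-T_k$. If $d_k\le0$, then $k\ge\alpha$ and $W_k\le\alpha T_k\le kT_k$, so it is again nonpositive.

The column of "strong" is $\min(p,\theta)$, which is thus safe. The analyst abstains on this output, and his coverage is at most $1-\tilde H$.

Finally, suppose the uninformed analyst stops after $B<N$ tries. Lemma 2 gives $W_B=0$, and hence $\alpha p_{B+1}\le T_B$. On the vector $\min(p,p_{B+1})$, each of the first $B$ steps contributes at most $\alpha p_{B+1}-T_B\le0$. The later steps together contribute at most $W_B=0$. This vector is therefore safe, so its mass is at most $\tilde H$ and $\theta\ge p_{B+1}$. Every untried secret is then always labelled "strong". □

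Compare Remark 1: against lists, the optimum can require $N$ outputs. An unknown reward can be handled by the randomization of Bergemann and Schlag [5], used as in [1].

**Corollary 4.** *For every prior and every integer $m\ge2$, some channel has regret at most $1/e+1/m$ against sequential analysts of all rewards.*

**Proof.** Let $\rho=1-1/m$, and draw $j$ uniformly from $\{1,\dots,m\}$. Publish $j$ and the bit of Proposition 4, with $\theta$ reset so that "strong" has probability $\rho^{j-1}$. By the preceding proof, its column is safe whenever $\rho^{j-1}\le\tilde H$. The secret is thus missed with probability at least

$$\frac1m\sum_{j\le m:\ \rho^{j-1}\le\tilde H}\rho^{j-1}\ \ge\ \rho\tilde H-\rho^m\ \ge\ \tilde H-\frac1m-\frac1e .\qquad\square$$

### 5.2. Unknown prior

Proposition 3 has no counterpart for sequential analysts, even if the designer knows the reward and knows the prior up to a relabelling of the secrets.

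**Proposition 5** *(No universal leak).* *For every $\delta>0$ there are $N$, $\alpha$ and a prior $p$ with $p_1\le\delta$ such that:*

1. *$\tilde S^*_\alpha(p)\le\delta$, and so the same holds for every permutation of $p$;*
2. *for every channel on $N$ secrets, there is a permutation of $p$ under which the sequential analyst has coverage at least $1-\delta$.*

The proof, in Appendix A, uses a geometric prior. Whatever the channel, after a random relabelling the next guess almost always remains worth its cost.

**Remark 3** *(Ties).* The analysts of [3,6] search when indifferent. In either model, let $S$ and $S'$ be the coverages of optimal responses to the same channel at rewards $\alpha<\alpha'$. Adding the two optimality inequalities gives $(\alpha'-\alpha)(S'-S)\ge0$. Coverage under any rule for ties therefore lies between ours and its right limit in $\alpha$.

It follows that (3) holds under every such rule. The values in Corollary 1 and Proposition 4 remain the infima wherever (1) and (5) are right-continuous. A term entering either minimum as $\alpha$ grows enters from $+\infty$, unless $k=N$. So the only exceptions are $\alpha=N$ for lists and $\alpha=(N+1)/2$ for plans.

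## 6. Applications

### 6.1. The Crowds protocol

As in [6, Section 5.1], the sender is uniform among $N$ users. He is the detected user with probability $\beta$, and each other user is detected with probability $\gamma=(1-\beta)/(N-1)<\beta$. That paper treats $\alpha<N$, where lowering $\beta$ discourages the attacker.

Let instead $\alpha>N$. Then $H=0$, and Corollary 1 gives $S^*_\alpha(p)=1-(N-1)/\alpha$. In Crowds, coverage is $\beta$ if $\gamma\le1/\alpha$, and $1$ otherwise. Hence Crowds with $\gamma=1/\alpha$ has the least coverage of all channels.

For $N=100$ and $\alpha=110$, this is the choice $\beta=0.1$, and the sender is found one time in ten. With any smaller $\beta\ge1/N$, including perfect anonymity, the analyst investigates everybody and always succeeds. All these systems have zero advantage.

### 6.2. Cryptosystems

Suppose a ciphertext and some side channels leave $K\ge2^{40}$ equally likely candidates for a key. The designer knows neither $K$ nor the candidates. A list analyst with $\alpha>K$ finds the key for sure.

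If the designer adds a noisy hash with $m=2^{14}$, then (3) bounds coverage by $(1-K/\alpha)_++0.369$ for all such $K$ and all $\alpha$. At $\alpha=1.1K$ this is below $0.46$. The price, as Lemma 1 predicts, is that analysts with $\alpha\le K$ may now succeed, with probability at most $0.369$.

### 6.3. Password strength signaling

In [3], a server stores a signal beside each password hash, and the attacker is sequential. Suppose the server knows the password distribution and the reward, and may base the signal on the probability of the password. Then Proposition 4 gives the optimum over all signaling matrices of all sizes, with ties treated as in Remark 3.

The authors of [3] note that signaling may expose some "unlucky" users, and suggest constraining the optimization to exclude this. In the setting of Proposition 4, that constraint costs nothing.

Their theoretical example has $p_i=2^{-i}$ and $\alpha=2+\epsilon$, and every password is cracked when no signal is stored. Truncate and renormalize this prior, and let $0<\epsilon\le1/3$. As $N\to\infty$, the three inner terms of (5) tend to $1/(1+\epsilon)$, $5/(4+8\epsilon)$ and $3/(8\epsilon)$. The first is the smallest, so the least cracked fraction tends to $\epsilon/(1+\epsilon)$.

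## 7. Conclusion and related work

We have determined how far a leak can lower a rational analyst's chance of finding a secret, when the prior and reward are known. Without that knowledge, and for secrets of small vulnerability, the minimax regret approaches $1/e$ against lists and can approach $1$ against sequential search. We have not determined whether the constant in Corollary 4 is optimal.

The list model and the decomposition of advantage are due to Boreale and Corradi [6], who take the channel as given. Choosing a channel to influence a decision is Bayesian persuasion in the sense of Kamenica and Gentzkow [10]. Splitting the prior into posteriors, and merging outputs that lead to the same action, are standard there. Hernández and Neeman [8] apply persuasion to the deterrence of unwanted behavior.

The closest work is that of Bai, Blocki and Harsha [3], to whom the idea of signaling against a rational guesser belongs. They optimize the signaling matrix by derivative-free search, and study imperfect knowledge experimentally. Proposition 4 replaces the search by an exact solution under perfect knowledge, and Proposition 5 shows that some knowledge of the prior is indispensable. We do not treat their variant in which the signal must pass through a prescribed coarse strength meter.

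Proposition 1 is in the spirit of the surplus triangle of Bergemann, Brooks and Morris [4]. Sato and Shirakawa [13] obtain a polytope of feasible behaviors in Pandora's problem. Their boxes are independent and information arrives on inspection, whereas here exactly one candidate is right and information precedes the search.

The constant $1/e$, and the equalizing distribution that our noise discretizes, come from robust pricing [5]. Arieli et al. [1] obtain a $1/e$ regret bound in price discrimination by randomizing over tailored schemes, and prove it tight for two buyer types. Corollary 4 is their argument applied to Proposition 4. Babichenko et al. [2] study regret in persuasion when the receiver's utility is unknown. The schemes of [1] are built from the prior. Proposition 3 needs neither the prior nor the analyst's other observations, and Corollary 3 evaluates the regret prior by prior.

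Among the tools, levels like those in (1) occur in the leakage-minimal channels of Khouzani and Malacaria [11]. Channels whose posteriors are permutations of one vector are familiar from Fano-type inequalities [9]. Random linear hashing goes back to Carter and Wegman [7].

## Appendix A. Proofs

**Proof of Proposition 1.** *Necessity.* Advantage is nonnegative, so $\alpha S-c\ge G$. Clearly $S\le1$ and $S\le\Pr(w_Y\ne\emptyset)\le c$. Listed secrets have posterior probability at least $1/\alpha$, so $c\le\lfloor\alpha\rfloor$.

Let $h$ be the sum of the columns on which the list is empty. Then $h\le p$, and $\alpha h_x\le\|h\|$ for all $x$. Hence $\|h\|\le k\|h\|/\alpha+T_k$ for every $k$. This gives $\|h\|\le H$ and $c\ge\Pr(w_Y\neq\emptyset)\ge1-H$.

*Sufficiency.* The attainable set is convex, since a public coin can choose between two channels. Put $n=\lfloor\alpha\rfloor$, $c_0=1-H$ and $c_1=\min(n,\alpha-G)$. As $G\le\alpha-1$, we have $c_0\le1\le c_1$. The inequalities force $c_0\le c\le c_1$ and $(G+c)/\alpha\le S\le\min(c,1)$. It is therefore enough to attain the five pairs

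$$(1,1),\quad(c_0,c_0),\quad\Big(\frac{G+c_0}{\alpha},c_0\Big),\quad\Big(\frac{G+c_1}{\alpha},c_1\Big),\quad(1,c_1).$$

If $G>0$, let $\lambda_x=(\alpha p_x-1)_+/G$, a distribution on $w_0=\{x:p_x>1/\alpha\}$. If $G=0$, let $\lambda=0$.

1. Revealing $X$ gives $(1,1)$.

2. Let $h=\min(p,H/\alpha)$. By (1), $\|h\|=\min_{0\le k\le N}(kH/\alpha+T_k)=H$, so the empty list is a Bayes action on $h$. Using $h$ as one column and revealing $X$ otherwise gives $(c_0,c_0)$.

3. If $G=0$, the empty list is a Bayes action on $p$. Then $H=1$ by the necessity part, and the third pair equals the second. If $G>0$, put $\nu=\min(p,1/\alpha)-h\ge0$. With $\mathbf 1_j$ the $j$th unit vector, take the columns
$$h\qquad\text{and}\qquad\mu^j=\lambda_j\Big(\nu+\frac G\alpha\mathbf 1_j\Big)\quad(j\in w_0).\tag{A.1}$$
They add up to $p$, and $\|\mu^j\|=\lambda_jc_0$. Also $\nu_x\le c_0/\alpha$, with equality on $w_0$. So $j$ is the only secret of posterior probability above $1/\alpha$ in $\mu^j$. The cost is $c_0$, the coverage is $(G+c_0)/\alpha$, and the gain is $G$.

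For the last two pairs, put $u=\min(\alpha p,1)$. Then $\|u\|=\alpha-G$ and $\alpha p=u+G\lambda$.

4. Suppose $\alpha-G\le n$, so both pairs equal $(1,\alpha-G)$. The polytope $\{v\in[0,1]^N:\|v\|\le n\}$ has $0/1$ vertices. Hence $u=E\mathbf 1_w$ for a random set $w$ with $|w|\le n$, and necessarily $w\supseteq w_0$. The vectors $(\mathbf 1_w+(\alpha-|w|)\lambda)/\alpha$ are distributions averaging to $p$. This includes the case $G=0$, where $|w|=n=\alpha$ always. Taking them as posteriors, $w$ is a Bayes action of coverage $1$, and $E|w|=\alpha-G$.

5. Suppose $\alpha-G>n$. Write $u=Ev$, where $v$ is a random vertex of $\{v\in[0,1]^N:\|v\|=\alpha-G\}$. Each such $v$ has exactly $n$ entries equal to $1$, including those in $w_0$, and one fractional entry, at a position $z$. For the posterior $(v+G\lambda)/\alpha$, the set $w=\{x:v_x=1\}$ is a Bayes action of size $n$ and coverage $(G+n)/\alpha$. This gives the fourth pair. Now pick $x\in w$ and split this posterior in two, by moving the combined mass of $x$ and $z$ entirely to $x$ or entirely to $z$. Both new posteriors have $n$ nonzero entries, each at least $1/\alpha$. This gives $(1,n)$. □

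**Proof of Proposition 2.** Put $\Gamma(t)=\int_0^t\sigma$ and

$$\varphi(u)=\sup_{t\ge0}\big(tu-\Gamma(t)\big),\qquad u\in[0,1].$$

Since $\Gamma(t)\ge G_t(p)\ge t(1-T_k)-k$, we have $\varphi(1-T_k)\le k$. Thus $\varphi$ is finite, convex, nondecreasing and continuous, with $\varphi(0)=0$ and $\varphi(1)\le N$. As $\sigma(\alpha)$ is a subgradient of $\Gamma$ at $\alpha$,

$$\Gamma(\alpha)=\max_u\big(\alpha u-\varphi(u)\big),\quad\text{attained at }u=\sigma(\alpha).\tag{A.2}$$

So chords of $\varphi$ have slope at most $\alpha$ to the left of $\sigma(\alpha)$, and at least $\alpha$ to its right.

Set $u_0=0$. For $1\le k\le N$, set $u_k=\max\{u:\varphi(u)\le k\}$ and $r_k=u_k-u_{k-1}$. Then $\varphi(u_k)=k$ whenever $u_k<1$. By convexity, $r$ is nonincreasing. Also $u_k\ge1-T_k$ and $u_N=1$, so $r$ is a distribution that majorizes $p$.

By Rado's theorem, a vector majorized by $r$ is a convex combination of permutations of $r$ [12]. Hence there is a channel all of whose posteriors are permutations of $r$. Fix $\alpha$, and let $k$ be the number of entries of $r$ above $1/\alpha$. Then $S_\alpha(X|Y)=u_k$.

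*Upper bound on coverage.* Suppose $u_k>\sigma(\alpha)$. Then $k\ge1$ and $u_{k-1}<1$, so $\varphi(u_k)-\varphi(u_{k-1})\le1<\alpha r_k$. This forces $u_{k-1}<\sigma(\alpha)$. Therefore

$$\alpha\big(u_k-\sigma(\alpha)\big)\le\varphi(u_k)-\varphi(\sigma(\alpha))\le1 .$$

*Lower bound on coverage.* If $k=N$, then $u_k=1$. Otherwise let $0<\alpha'<\alpha$. If $u_{k+1}<\sigma(\alpha')$, then $1=\varphi(u_{k+1})-\varphi(u_k)\le\alpha'r_{k+1}<1$, which is impossible. Left-continuity gives $u_{k+1}\ge\sigma(\alpha)$, and so $u_k\ge\sigma(\alpha)-1/\alpha$.

*Gain.* We have $G_\alpha(X|Y)=\max_j(\alpha u_j-j)$. This is at most $\Gamma(\alpha)$ by (A.2), because $\varphi(u_j)\le j$. For $j=\max\{1,\lceil\varphi(\sigma(\alpha))\rceil\}$ we have $u_j\ge\sigma(\alpha)$ and $j\le\varphi(\sigma(\alpha))+1$. Hence $\alpha u_j-j\ge\Gamma(\alpha)-1$. □

**Proof of Proposition 3.** Condition on $Y=y$. Let $q=p(\cdot|y)$, restricted to its support, and let $v=\max_xq_x$, so that $\sum_xq_x^2\le v$. Put $\rho=1-1/m$ and $\ell(j)=m\Pr(\xi=j)$. Then $\ell(j)=\rho^{j-1}$ for $j<m$, and $0<\ell(m)\le m$.

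Below, expectations and variances refer to a *uniform* $z=(s,b)\in\mathbb Z_m^{n+1}$. Let $J_x\in\{1,\dots,m\}$ represent $b-\langle s,x\rangle$ modulo $m$. The variables $J_x$ are uniform and pairwise independent. Indeed, $J_x$ is uniform and independent of $s$, while $J_x-J_{x'}\equiv\langle s,x'-x\rangle$ is uniform because $x'-x$ has an entry $\pm1$.

The channel has $p(z|x)=m^{-n-1}\ell(J_x)$. The posterior probability of $x$ is therefore $q_x\ell(J_x)/D$, where $D=\sum_xq_x\ell(J_x)>0$. The probability that the secret is missed is $EM$, where

$$M=\sum_xq_x\,\ell(J_x)\,\mathbf 1\big[\alpha q_x\ell(J_x)\le D\big].$$

We have $ED=1$, and $\operatorname{Var}D\le mv$ by pairwise independence. Hence

$$E(1-D)_+=\tfrac12E|D-1|\le\tfrac12\sqrt{mv}.\tag{A.3}$$

Let $u_x=\min\{1,1/(\alpha q_x)\}$ and $\eta=\sum_xq_xu_x=1-G_\alpha(q)/\alpha$. Let $j_x$ be the least $j\ge1$ with $\rho^{j-1}\le u_x$, so that $\rho^{j_x-1}\ge\rho u_x$. For each integer $i\ge0$, define

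$$M_i=\sum_xq_x\,\ell(J_x)\,\mathbf 1[\,j_x+i\le J_x<m\,].$$

Then

$$EM_i=\sum_xq_x\big(\rho^{j_x+i-1}-\rho^{m-1}\big)_+\ge\rho^{i+1}\eta-\rho^{m-1}.$$

The summand of $M_i$ indexed by $x$ lies in $[0,q_x]$, so $\operatorname{Var}M_i\le v/4$. Moreover $M_i=0$ for $i\ge m$. Thus $\Delta=\max_i|M_i-EM_i|$ satisfies

$$E\Delta\le\Big(\sum_{i<m}\operatorname{Var}M_i\Big)^{1/2}\le\tfrac12\sqrt{mv}.\tag{A.4}$$

Given $z$, take the least $i\ge0$ with $\rho^i\le D$. Then $\rho^i\ge\rho\min(D,1)$. Every $x$ counted in $M_i$ has $\alpha q_x\ell(J_x)\le\alpha q_xu_x\rho^i\le D$, so it is counted in $M$. Consequently,

$$M\ge M_i\ge\rho^2\eta\min(D,1)-\rho^{m-1}-\Delta\ge\eta-\frac2m-(1-D)_+-\rho^{m-1}-\Delta .$$

Take expectations, and use (A.3), (A.4) and $\rho^{m-1}\le\rho^m+1/m\le1/e+1/m$. The coverage given $y$ is

$$1-EM\le\frac{G_\alpha(q)}{\alpha}+\frac1e+\frac3m+\sqrt{mv}.$$

Averaging over $y$ and using concavity of the square root proves (3).

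For the second claim, Lemma 1 gives $S_\alpha(X|Y,Z')\ge G_\alpha(X|Y,Z')/\alpha\ge G_\alpha(X|Y)/\alpha$. Since $\varepsilon^{-1/3}\le m\le2\varepsilon^{-1/3}$, the last two terms of (3) add up to at most $(3+\sqrt2)\varepsilon^{1/3}$. □

**Proof of Proposition 5.** Let $0<\epsilon\le1$, $L\ge2$ and $N\ge2$. Put

$$\rho=1-\frac1L,\qquad p_i=\frac{\rho^{i-1}}{L(1-\rho^N)},\qquad\alpha=(1+\epsilon)^2L .$$

*Step 1: the tailored optimum.* Since $T_{i-1}\le Lp_i$, every guess is profitable, and $W_k=\sum_{i>k}(\alpha p_i-T_{i-1})$. As $N\to\infty$, we have $T_k\to\rho^k$ and $W_k\to(\alpha-L)\rho^k$. The $k$th term of (5) thus tends to $b_k/d_k$, where

$$b_k=\rho^k\Big(L+\frac{k-1}2\Big).$$

Now $b_1=L-1$ and $b_k-b_{k+1}=\frac12\rho^k(1+k/L)\le\frac12$. Hence $b_k\ge L-(k+1)/2$, that is, $d_k\le b_k+\alpha-L$.

Only indices $k<2\alpha\le8L$ occur in (5). Since $\rho^L\ge1/4$, these have $b_k\ge4^{-8}L$. Also $\alpha-L\le3\epsilon L$. Therefore $b_k/d_k\ge1-(\alpha-L)/b_k\ge1-3\cdot4^8\epsilon$, and Proposition 4 gives

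$$\lim_{N\to\infty}\tilde S^*_\alpha(p)\le3\cdot4^8\,\epsilon .\tag{A.5}$$

*Step 2: an arbitrary channel.* Fix a channel. Give secret $x$ the prior probability $p_{\pi(x)}$, where $\pi$ is a uniformly random permutation known to the analyst. Expectations now refer to $\pi$. Fix an output $y$, with column $\mu_x=p(y|x)\,p_{\pi(x)}$. For $u>0$, define

$$a_x=\mu_x\mathbf 1[\mu_x\le u],\qquad Q(u)=\sum_xa_x .$$

For each $x$, the values $p(y|x)p_i$ that do not exceed $u$ form a geometric progression of ratio $\rho$. Their sum is at most $Lu$, so $Ea_x\le Lu/N$ and

$$EQ(u)\le Lu .\tag{A.6}$$

For $x\ne x'$, nonnegativity gives $E[a_xa_{x'}]\le\frac N{N-1}Ea_x\,Ea_{x'}$. Hence

$$\operatorname{Var}Q(u)\le\sum_xEa_x^2+\frac1{N-1}\sum_{x\ne x'}Ea_x\,Ea_{x'}\le2\,E\sum_x\mu_x^2\,\mathbf 1[\mu_x\le u].\tag{A.7}$$

Let $h$ be the residual of an optimal plan on $\mu$. Suppose $h\neq0$, and let $v$ be its largest entry. By Lemma 2, one more guess is not profitable, so $\alpha v\le\|h\|$. Let $\mathcal U$ be the set of all integer powers of $1+\epsilon$, and let $u$ be its least element with $u\ge v$. Then

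$$Q(u)\ge\|h\|\ge\alpha v\ge(1+\epsilon)Lu .$$

By (A.6), the deviation $Q(u)-EQ(u)$ is at least $\epsilon Lu$, and also at least $\epsilon\|h\|/(1+\epsilon)$. Multiplying these two bounds shows that

$$\|h\|\le\frac{1+\epsilon}{\epsilon^2L}\sum_{u\in\mathcal U}\frac{\big(Q(u)-EQ(u)\big)^2}{u}.$$

This holds trivially when $h=0$. For $\mu_x>0$, we have $\sum_{u\in\mathcal U,\,u\ge\mu_x}1/u\le(1+\epsilon)/(\epsilon\mu_x)$. Taking expectations and using (A.7),

$$E\|h\|\le\frac{2(1+\epsilon)^2}{\epsilon^3L}\,E\|\mu\|\le\frac8{\epsilon^3L}\,E\|\mu\| .$$

Sum over $y$. The probability of missing the secret, averaged over $\pi$, is at most $8/(\epsilon^3L)$. So some permutation has coverage at least $1-8/(\epsilon^3L)$.

*Step 3: choice of parameters.* Choose $\epsilon$ with $3\cdot4^8\epsilon<\delta$, and then $L$ with $8/(\epsilon^3L)<\delta$. As $N\to\infty$, we have $p_1\to1/L<\delta$. By (A.5), every sufficiently large $N$ has the required properties. □

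## References

[1] I. Arieli, Y. Babichenko, O. Madmon, M. Tennenholtz, Robust price discrimination, arXiv:2401.16942.

[2] Y. Babichenko, I. Talgam-Cohen, H. Xu, K. Zabarnyi, Regret-minimizing Bayesian persuasion, arXiv:2105.13870.

[3] W. Bai, J. Blocki, B. Harsha, Password strength signaling: a counter-intuitive defense against password cracking, arXiv:2009.10060.

[4] D. Bergemann, B. Brooks, S. Morris, The limits of price discrimination, Am. Econ. Rev. 105 (3) (2015) 921–957.

[5] D. Bergemann, K.H. Schlag, Pricing without priors, J. Eur. Econ. Assoc. 6 (2–3) (2008) 560–569.

[6] M. Boreale, F. Corradi, Searching secrets rationally, Int. J. Approx. Reason. 69 (2016) 133–146.

[7] J.L. Carter, M.N. Wegman, Universal classes of hash functions, J. Comput. Syst. Sci. 18 (2) (1979) 143–154.

[8] P. Hernández, Z. Neeman, How Bayesian persuasion can help reduce illegal parking and other socially undesirable behavior, Am. Econ. J. Microecon. 14 (1) (2022).

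[9] S.-W. Ho, S. Verdú, On the interplay between conditional entropy and error probability, IEEE Trans. Inf. Theory 56 (12) (2010) 5930–5942.

[10] E. Kamenica, M. Gentzkow, Bayesian persuasion, Am. Econ. Rev. 101 (6) (2011) 2590–2615.

[11] M.H.R. Khouzani, P. Malacaria, Relative perfect secrecy: universally optimal strategies and channel design, in: IEEE Computer Security Foundations Symposium, 2016.

[12] A.W. Marshall, I. Olkin, B.C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.

[13] H. Sato, R. Shirakawa, Feasible search behavior, arXiv:2609.16431.

[14] G. Smith, On the foundations of quantitative information flow, in: FoSSaCS 2009, Lect. Notes Comput. Sci., vol. 5504, Springer, 2009, pp. 288–302.
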